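# The Maximal Number of Solutions of Nonlinear Saddle-Point Problems in Fluid Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many solutions the abstract nonlinear saddle-point problem of Du and Huang can have in finite dimensions when the small data condition is dropped. If the kernel of the constraint has dimension $n$, the maximal number of nondegenerate solutions is the Jacobsthal number $K_n=(2^{n+1}+(-1)^n)/3$. For suitable loads, linear finite elements for the viscous Burgers equation attain it on every mesh with $n$ interior nodes. For problems with the coupling structure of magnetohydrodynamics, with $n$ velocity unknowns and $m$ magnetic unknowns in the kernel, the maximum is $\sum_{k\le \min(n,m)}2^k\binom mkK_{n-k}$. Both maxima are attained by abstract problems arbitrarily close to the uniqueness threshold, and also by Galerkin approximations of the physical equations on specially constructed spaces. Finally, if there are $K$ solutions, all nondegenerate, then at least $(K-1)/2$ of them are unstable for the generalized Arrow-Hurwicz method, whatever its parameters.

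**AMS subject classifications:** 65N30, 65H10, 76D05, 76W05, 14P05

**Key words:** Nonlinear saddle-point problems, number of solutions, spurious solutions, magnetohydrodynamics, the generalized Arrow-Hurwicz method.

## 1 Introduction

The aim of this paper is to count the solutions of the following abstract problem, which Du and Huang [6] used as a common framework for discrete methods in fluid mechanics.

**Problem P.** Find $(u,p)\in V\times Q$ such that
$$
\begin{cases}
a_0(u,v)+N(u;u,v)-b(v,p)=\langle f,v\rangle&\forall v\in V,\\
b(u,q)=0&\forall q\in Q.
\end{cases}\tag{1.1}
$$

Throughout, $V$ and $Q$ are finite dimensional real Hilbert spaces, $f\in V'$, and the bilinear form $b$ satisfies the inf-sup condition. The bilinear form $a_0$, which need not be symmetric, and the trilinear form $N$ satisfy
$$
a_0(v,v)\ge\alpha_0\|v\|_V^2,\quad N(u;v,w)=-N(u;w,v),\quad |N(u;v,w)|\le\mathcal N\|u\|_V\|v\|_V\|w\|_V,\tag{1.2}
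$$
with $\alpha_0>0$. Let $V_{\ker}=\{v\in V;\ b(v,q)=0\ \forall q\in Q\}$. Then $p$ is determined by $u$, and problem P is equivalent to finding $u\in V_{\ker}$ such that (cf. [6, Lemma 2.1])
$$
a_0(u,v)+N(u;u,v)=\langle f,v\rangle\quad\forall v\in V_{\ker}.\tag{1.3}
$$
We call a solution *nondegenerate* if the linearization of (1.3) at it is invertible. By Sard's theorem, all solutions are nondegenerate for almost every $f$.

A principal example in [6] is the steady incompressible magnetohydrodynamics (MHD) model. It involves the Reynolds numbers $R_e,R_m$, the coupling number $S_c$, and the forms
$$
\begin{aligned}
b_0(u,v)&=R_e^{-1}(\nabla u,\nabla v),\\
c_0(B,\Psi)&=S_cR_m^{-1}\big[(\operatorname{curl}B,\operatorname{curl}\Psi)+(\operatorname{div}B,\operatorname{div}\Psi)\big],\\
b_1(u;v,w)&=\tfrac12((u\cdot\nabla)v,w)-\tfrac12((u\cdot\nabla)w,v),\\
c_1(B;\Psi,v)&=S_c(\operatorname{curl}\Psi\times B,v).
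\end{aligned}\tag{1.4}
$$
Guided by this model, we say that problem P is *of type $(n,m)$* if $V_{\ker}=X\times Y$, with $\dim X=n\ge1$ and $\dim Y=m\ge0$, and on $V_{\ker}$
$$
\begin{aligned}
a_0((u,B),(v,\Psi))&=b_0(u,v)+c_0(B,\Psi),\\
N((u,B);(v,\Phi),(w,\Psi))&=b_1(u;v,w)-c_1(B;\Phi,w)+c_1(B;\Psi,v).
\end{aligned}\tag{1.5}
$$
In this definition $b_0,c_0$ are arbitrary coercive bilinear forms, and $b_1,c_1$ are arbitrary trilinear forms with $b_1$ anti-symmetric in its last two arguments. In particular, every problem P with $\dim V_{\ker}=n$ is of type $(n,0)$.

It is proved in [6] that if $\Lambda:=\alpha_0^{-2}\mathcal N\|f\|_{V'}<1$, then the solution is unique, and the generalized Arrow-Hurwicz method with suitable parameters converges to it. Related convergence results, also in the regime of uniqueness, can be found in [3, 5, 9]. For large data, Foias and Temam [7] showed that the steady Navier-Stokes equations generically have finitely many solutions. Multiple and spurious solutions of discrete flow problems have long been observed (cf. [12, 14]). However, the only general bound on their number that we know of in this literature is Bézout's bound $2^{\dim V_{\ker}}$, and the true maximum does not seem to have been sought.

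In this paper, we will find this maximum in every dimension. Define
$$
K_n=\frac{2^{n+1}+(-1)^n}{3},\qquad K_{n,m}=\sum_{k=0}^{\min(n,m)}2^k\binom mkK_{n-k}.\tag{1.6}
$$
Thus $K_0,K_1,\dots$ are the Jacobsthal numbers $1,1,3,5,11,21,\dots$, and $K_{n,0}=K_n$. We prove that the maximal number of nondegenerate solutions of a problem of type $(n,m)$ is exactly $K_{n,m}$. For $m=0$ and suitable loads, it is attained by the linear finite element method for the viscous Burgers equation, although that equation has only one solution. We also show that $K_{n,m}$ is attained with $\Lambda<1+\varepsilon$ for any $\varepsilon>0$. So the worst case passes from one solution to the largest possible number at the threshold of [6].

Some related work should be pointed out. Jouanolou [10] counted the complex singular points of a polynomial one-form on projective space. After a homogenization, the upper bound for $m=0$ can also be deduced from his count (see Remark 2.2). That count does not tell how many solutions can be real when $a_0$ is coercive, and it does not give the sharp bound for $m\ge n+2$. The nearest result in spirit is Altenberg's sharp bound $2^n-1$ for a different class of quadratic systems, which arises in population genetics [1]. Our approach is to construct one system whose complex solutions are all real and near which no solution can come in from infinity. The parameter continuation theorem of Morgan and Sommese [11] then turns this example into an upper bound as well.

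The paper is arranged as follows. Section 2 treats the general problem P, and Section 3 treats problems of MHD type. In Section 4, we apply the results to problems near the uniqueness threshold, to Galerkin approximations of the Navier-Stokes and MHD equations, and to the generalized Arrow-Hurwicz method. Section 5 contains some concluding remarks.

## 2 The number of solutions to problem P

In this section, we rewrite (1.3) as a polynomial system, give a counting principle, and apply it to the discrete Burgers equation. We write $x\cdot y=\sum_ix_iy_i$, without conjugation even for complex vectors. The symbol $|x|$ denotes the Hermitian norm, and $e_i$ denotes the $i$th unit vector.

### 2.1 Some basic results

A homogeneous quadratic map $E:\mathbb C^n\to\mathbb C^n$ is called *conservative* if $x\cdot E(x)\equiv0$. Let $\mathcal F_n$ be the complex vector space of all maps
$$
F(x)=E(x)+Ax-f,\tag{2.1}
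$$
where $E$ is conservative, $A$ is any matrix and $f$ is any vector. In a basis of $V_{\ker}$, problem (1.3) reads $F(x)=0$, where $F\in\mathcal F_n$ is real and $A$ is *coercive*, that is, $x\cdot Ax>0$ for real $x\ne0$.

Conversely, every such equation is a problem P with $V=\mathbb R^n$ and $Q=\{0\}$. Indeed, let $\hat E$ be the symmetric bilinear map with $\hat E(x,x)=E(x)$. Differentiating $u\cdot E(u)=0$ gives $2\hat E(u,w)\cdot u=-E(u)\cdot w$. Hence the anti-symmetric form
$$
N(u;v,w)=\tfrac23\big(\hat E(u,v)\cdot w-\hat E(u,w)\cdot v\big)\tag{2.2}
$$
satisfies $N(u;u,w)=E(u)\cdot w$.

We will use the following part of the parameter continuation theorem (cf. [11] and [13, Theorem 7.1.1]). *If $\mathcal F$ is a finite dimensional complex vector space of polynomial maps $\mathbb C^d\to\mathbb C^d$, then the number of nondegenerate zeros of a member of $\mathcal F$ has a finite maximum, and this maximum is attained by every member outside a proper algebraic subset of $\mathcal F$.*

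**Lemma 2.1.** *Let $\mathcal F$ be as above, and let $G\in\mathcal F$ have exactly $K$ complex zeros, all nondegenerate. Suppose that the zeros of all members of $\mathcal F$ near $G$ lie in a fixed bounded set. Then every member sufficiently near $G$ has exactly $K$ zeros, which are nondegenerate and depend continuously on that member. Moreover, no member of $\mathcal F$ has more than $K$ nondegenerate zeros.*

**Proof.** By the implicit function theorem, the zeros of $G$ have disjoint neighborhoods, each of which contains exactly one zero of every nearby member. This zero is nondegenerate and varies continuously. If a sequence of members tending to $G$ had zeros outside these neighborhoods, then by boundedness those zeros would accumulate at a further zero of $G$. This proves the first assertion. A nonempty open subset of $\mathcal F$ is not contained in a proper algebraic subset, so the maximum in the parameter continuation theorem equals $K$. $\square$

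**Lemma 2.2.** *Suppose that $F\in\mathcal F_n$ satisfies*
$$
\xi\in\mathbb C^n,\quad E(\xi)=0,\quad \xi\cdot A\xi=0\quad\Longrightarrow\quad\xi=0.\tag{2.3}
$$
*Then the zeros of all members of $\mathcal F_n$ near $F$ lie in a fixed bounded set.*

**Proof.** Otherwise there are coefficients $(E_k,A_k,f_k)\to(E,A,f)$ and corresponding zeros $x^k$ with $|x^k|\to\infty$ and $x^k/|x^k|\to\xi\ne0$. Since $E_k$ is conservative, we have both
$$
E_k(x^k)+A_kx^k=f_k\quad\text{and}\quad x^k\cdot A_kx^k=f_k\cdot x^k.
$$
Dividing by $|x^k|^2$ and passing to the limit contradicts (2.3). $\square$

We call a real $F\in\mathcal F_n$ *extremal* if it satisfies (2.3) and has exactly $K_n$ complex zeros, all real and nondegenerate. The trivial map on $\mathbb C^0$ is extremal. Condition (2.3) is open, by compactness of the unit sphere, and real nondegenerate zeros stay real under small real perturbations. Therefore, by Lemmas 2.1 and 2.2, *the extremal maps form an open subset of the real members of $\mathcal F_n$, on which the zeros vary continuously.*

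### 2.2 The linear finite element method for the Burgers equation

Consider $-\nu u''+uu'=f$ in $(0,1)$, with $u(0)=u(1)=0$ and $\nu>0$. Take any mesh $0=s_0<\dots<s_{n+1}=1$, and let $V_h\subset H_0^1(0,1)$ be the space of continuous piecewise linear functions. The discrete solution $u_h\in V_h$ satisfies
$$
\nu(u_h',v')+(u_hu_h',v)=\langle f,v\rangle\quad\forall v\in V_h.\tag{2.4}
$$
This is problem P with $Q=\{0\}$ and $N(u;v,w)=\frac13\int_0^1u(v'w-w'v)\,ds$.

Write $u_h(s_i)=6x_i$, so that $x_0=x_{n+1}=0$. Test (2.4) with the hat functions, use $(u_hu_h',v)=-\frac12(u_h^2,v')$, and divide by $6$. We obtain $F(x)=0$ with $F$ as in (2.1), where $A$ is $\nu$ times the stiffness matrix and
$$
\begin{aligned}
E_i(x)&=(x_i^2+x_ix_{i+1}+x_{i+1}^2)-(x_{i-1}^2+x_{i-1}x_i+x_i^2)\\
&=(x_{i+1}-x_{i-1})(x_{i+1}+x_i+x_{i-1}),\qquad1\le i\le n.
\end{aligned}\tag{2.5}
$$
This map does not depend on the mesh. It is the energy conserving difference formula of Zabusky and Kruskal [16]; see also [2].

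Call $w\in\{-1,0,1\}^n$ a *walk* if $w_i\ne w_{i-1}$ for $1\le i\le n$, where $w_0=0$. Walks of period three are familiar from Fornberg's study of nonlinear instability [8].

**Lemma 2.3.** *Let $E$ be given by (2.5).*

(a) *The complex solutions of $E_1=\dots=E_{n-1}=0$ are the multiples of walks.*

(b) *At every walk, the Jacobian of $(E_1,\dots,E_{n-1})$ with respect to $(x_2,\dots,x_n)$ is invertible.*

(c) *At every walk $w$, we have $E_n(w)=w_n^2-1$.*

(d) *Among the walks with $w_1=1$, exactly $K_{n-1}$ have $w_n\ne0$, and exactly $(K_n-K_{n-1})/2$ have $w_n=0$.*

**Proof.** The equation $E_i=0$ says that $x_{i+1}$ equals $x_{i-1}$ or $-x_i-x_{i-1}$. So $x_1=0$ forces $x=0$. If $x_{i-1}$ and $x_i$ are distinct elements of $\{-1,0,1\}$, then the two choices for $x_{i+1}$ are the two elements other than $x_i$. Normalizing $x_1=1$ and using induction gives (a).

The Jacobian in (b) is triangular, with diagonal entries $2w_{i+1}+w_i\ne0$. Assertion (c) follows from $\sum_iE_i(x)=x_n^2-x_1^2$.

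There are $2^n$ walks. If $d_n$ of them end at $1$, then $d_1=1$ and $d_{n+1}=2^n-d_n$. Since $K_n+K_{n-1}=2^n$, we get $d_n=K_{n-1}$. By the symmetry $w\mapsto-w$, there are $2K_{n-1}$ walks ending at $\pm1$ and $K_n-K_{n-1}$ ending at $0$, and half of each kind have $w_1=1$. $\square$

**Theorem 2.1.** *Let $F$ be given by (2.1) and (2.5), where $A$ is any real coercive matrix and $f\in\mathbb R^n$. Then $F+R^2e_n$ is extremal for all sufficiently large $R$. In particular, for every $\nu>0$ and every mesh with $n$ interior nodes, there is a load for which (2.4) has exactly $K_n$ solutions, all nondegenerate.*

**Proof.** By Lemma 2.3(a), every zero of $E$ is a multiple of a real vector. So (2.3) follows from coercivity.

To solve $F(x)=-R^2e_n$, put $x=z/t$ with $z=(1,z_2,\dots,z_n)$, and define
$$
\tilde F(z,t)=t^2F(z/t)=E(z)+tAz-t^2f.
$$
Let $w$ be a walk with $w_1=1$. By Lemma 2.3(b), in a small neighborhood $\mathcal O_w$ of $(w,0)$ the equations $\tilde F_1=\dots=\tilde F_{n-1}=0$ define a holomorphic curve $z=z^w(t)$, which is real for real $t$. We take these neighborhoods to be disjoint. With $\psi_w(t)=\tilde F_n(z^w(t),t)$, our system reduces in $\mathcal O_w$ to
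$$
\psi_w(t)=-R^2t^2,\qquad t\ne0.\tag{2.6}
$$
Again by Lemma 2.3(b), simple roots of (2.6) give nondegenerate solutions.

As $R\to\infty$, all complex solutions tend to infinity, because $|F(x)|=R^2$. Dividing the first $n-1$ equations by $|x|^2$ and using Lemma 2.3(a), we see that every limit point of $x/|x|$ is a nonzero multiple of a walk. Hence, however small the sets $\mathcal O_w$ are chosen, they contain all solutions once $R$ is large.

If $w_n=0$, then $\psi_w(0)=-1$ by Lemma 2.3(c), and (2.6) is equivalent to
$$
t\big/\sqrt{-\psi_w(t)}=\pm R^{-1}.
$$
If $w_n\ne0$, we use the identity $z\cdot\tilde F(z,t)=t\,z\cdot Az-t^2f\cdot z$. On the curve its left side equals $z_n^w(t)\psi_w(t)$. So $\psi_w(t)=t\chi_w(t)$, where $\chi_w$ is holomorphic and $\chi_w(0)=w\cdot Aw/w_n\ne0$. Now (2.6) is equivalent to
$$
t/\chi_w(t)=-R^{-2}.
$$

In both cases the left side is biholomorphic near $0$, vanishes at $0$, and is real for real $t$. Thus for large $R$ there are exactly two small roots in the first case and exactly one in the second. All of them are real, simple and nonzero. By Lemma 2.3(d), the total is $(K_n-K_{n-1})+K_{n-1}=K_n$. $\square$

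Applying Lemmas 2.1 and 2.2 to this extremal map yields the main result of the section.

**Theorem 2.2.** *If $\dim V_{\ker}=n\ge1$, then problem P has at most $K_n$ nondegenerate solutions. This bound is attained for every $n$.*

**Remark 2.1.** The continuous Burgers problem never has two solutions. The difference $w$ of two solutions $u_1,u_2$ satisfies $-\nu w'+\frac12(u_1+u_2)w=c$ for a constant $c$. An integrating factor and the conditions $w(0)=w(1)=0$ give $c=0$ and $w=0$. So the multiplicity in Theorem 2.1 is caused entirely by the discretization.

**Remark 2.2.** The one-form $(E(x)+tAx-t^2f)\cdot dx+(tf\cdot x-x\cdot Ax)\,dt$ annihilates the radial field of $\mathbb C^{n+1}$. It is therefore a section of $\Omega^1_{\mathbb P^n}(3)$, whose top Chern number is $K_n$. This is the connection with [10].

## 3 The number of solutions to problems of MHD type

In coordinates $(x,y)\in\mathbb R^n\times\mathbb R^m$, a problem of type $(n,m)$ reads
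$$
E(x)+Ax+C^*(y)=f,\qquad (D-C(x))y=g.\tag{3.1}
$$
Here $A$ and $D$ are coercive, and $E$ is conservative. The $m\times m$ matrix $C(x)$, which is linear in $x$, and the vector $C^*(y)$ are defined by
$$
y'\cdot C(x)y=-c_1(y;y',x),\qquad x\cdot C^*(y)=y\cdot C(x)y.
$$
Conversely, by (2.2), every real system of this kind comes from a problem of type $(n,m)$. Let $\mathcal F_{n,m}$ be the vector space of all systems (3.1) with complex coefficients and conservative $E$, without any coercivity requirement. In this section, we take $m\ge1$ and construct a member of $\mathcal F_{n,m}$ to which Lemma 2.1 applies.

### 3.1 Construction of the system

Let $F(x)=E(x)+x-f$, with $E$ given by (2.5). For $0\le r\le n$, define
$$
F^{(r)}(z)=(F_1,\dots,F_r)(z,0),\qquad z\in\mathbb C^r.
$$
This is a map of the same form in dimension $r$, and it involves only $f_1,\dots,f_r$. We choose $f_1,\dots,f_n$ successively, each sufficiently negative. By Theorem 2.1, we can arrange that every $F^{(r)}$ is extremal and that
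$$
F_{r+1}(z,0)>0\quad\text{at every zero }z\text{ of }F^{(r)},\qquad0\le r<n.\tag{3.2}
$$

Let $T>1$ be a large parameter, and define
$$
\ell_j=(T^j,T^{2j},\dots,T^{nj}),\qquad h_j(x)=1+\ell_j\cdot x,\qquad1\le j\le m.
$$
Let $D$ be the symmetric positive definite matrix given by $(Dy)_j=y_j+\sum_iy_i$. We take $A=I$, $g=0$ and $C(x)=-D\operatorname{diag}(\ell_j\cdot x)$. After the second equation is multiplied by $D^{-1}$, system (3.1) becomes
$$
F(x)=\sum_{j=1}^my_j(Dy)_j\,\ell_j,\qquad h_j(x)y_j=0\quad(1\le j\le m).\tag{3.3}
$$

### 3.2 Some basic estimates

We identify a vector $v=(v_1,v_2,\dots)$ with the polynomial $v(s)=\sum_{i\ge1}v_is^i$. Then $\ell_j\cdot v=v(T^j)$ and $h_j(x)=1+x(T^j)$. Hence at most $n$ of the functions $h_j$ vanish at any point. By the Vandermonde determinant, any $n$ or fewer of the vectors $\ell_j$ are linearly independent.

For $S\subset\{1,\dots,m\}$ with $|S|\le n$, put
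$$
r=n-|S|,\qquad q_S(s)=\prod_{j\in S}(1-sT^{-j}).
$$
The affine space $\{x;\ h_j(x)=0\ \forall j\in S\}$ has the parametrization $x=\theta_S(z)$, $z\in\mathbb C^r$, defined by
$$
1+x(s)=q_S(s)(1+z(s)).
$$
The linear part of $\theta_S$ is $\Theta_Sz=q_Sz$, whose range is $\{v;\ \ell_j\cdot v=0\ \forall j\in S\}$. Therefore $\ker\Theta_S^{\top}=\operatorname{span}\{\ell_j;\ j\in S\}$. As $T\to\infty$, we have $q_S\to1$, so $\theta_S$ and $\Theta_S$ both tend to the map $z\mapsto(z,0)$.

Suppose that $a=\sum_{j\in S}\mu_j\ell_j$. Taking the product with the vector $v^j$ defined by $v^j(s)=s^{r+1}q_{S\setminus\{j\}}(s)$, we find
$$
\mu_j=\frac{a\cdot v^j}{T^{j(r+1)}\,q_{S\setminus\{j\}}(T^j)},\qquad j\in S.\tag{3.4}
$$
As $T\to\infty$, we have $v^j\to e_{r+1}$. The factor $q_{S\setminus\{j\}}(T^j)$ tends to $1$ if $j=\min S$, and its modulus tends to infinity otherwise.

**Lemma 3.1.** *For all sufficiently large $T$ and every $S$ with $|S|\le n$, the system*
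$$
h_j(x)=0\quad(j\in S),\qquad F(x)=\sum_{j\in S}\mu_j\ell_j\tag{3.5}
$$
*has exactly $K_{n-|S|}$ complex solutions $(x,\mu)$. They are real and have the following properties.*

(a) *$x=\theta_S(z)$, where $z$ is a nondegenerate zero of $F^S:=\Theta_S^{\top}F\circ\theta_S$.*

(b) *If $S\neq\emptyset$ and $j_0=\min S$, then $\mu_{j_0}>0$. For $j\in S\setminus\{j_0\}$, we have $\mu_j\ne0$, and $\mu_j/\mu_{j_0}\to0$ as $T\to\infty$.*

(c) *$h_j(x)\ne0$ for $j\notin S$.*

**Proof.** The solutions of (3.5) correspond bijectively to the zeros of $F^S$. The quadratic part $\Theta_S^{\top}E(\Theta_Sz)$ of $F^S$ is conservative, so $F^S$ is a real member of $\mathcal F_r$. As $T\to\infty$, it tends to the extremal map $F^{(r)}$. Hence $F^S$ is extremal for large $T$, and its zeros tend to those of $F^{(r)}$. This gives the count and (a).

Along each of these branches of zeros, $F(x)\cdot v^j$ has a positive limit by (3.2). Now (b) follows from (3.4) with $a=F(x)$.

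Finally, suppose that $h_j(x)=0$ for some $j\notin S$. Then $|S\cup\{j\}|\le n$, and $x$ solves (3.5) for the set $S\cup\{j\}$ with $\mu_j=0$. This contradicts (b). $\square$

The multipliers $\mu_j$ need not all be positive, so the equations $y_j^2=\mu_j$ that would come from $D=I$ could fail to have real solutions. The next lemma explains our choice of $D$.

**Lemma 3.2.** (a) *If $y\in\mathbb C^m$ and $y_j(Dy)_j=0$ for all $j$, then $y=0$.*

(b) *Let $j_0\in S$, and let $\mu_j$, $j\in S$, be real. Suppose that $\mu_{j_0}>0$ and that $|\mu_j|/\mu_{j_0}$ is sufficiently small for $j\ne j_0$. Then the system*
$$
y_j(Dy)_j=\mu_j\quad(j\in S),\tag{3.6}
$$
*for vectors $y$ supported in $S$, has exactly $2^{|S|}$ complex solutions, all real and nondegenerate.*

**Proof.** In (a), the vector $Dy$ vanishes on the support of $y$. Every principal submatrix of $D$ is invertible, so $y=0$.

For (b), we may rescale $y$ so that $\mu_{j_0}=1$. First let the other $\mu_j$ vanish. For $U\subset S\setminus\{j_0\}$, put $k=|U|$ and $\sigma=\pm((k+1)(k+2))^{-1/2}$, and define
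$$
y_{j_0}=(k+1)\sigma,\qquad y_j=-\sigma\quad(j\in U),\qquad y_j=0\quad\text{otherwise}.
$$
Then $\sum_iy_i=\sigma$ and $(Dy)_j=y_j+\sigma$, so (3.6) holds. In this way we obtain $2^{|S|}$ distinct real solutions.

Let $\dot y$ solve the linearized equations at one of them, and put $\dot\sigma=\sum_i\dot y_i$. The equations with $j\ne j_0$ give $\dot y_j=-\dot\sigma$ for $j\in U$ and $\dot y_j=0$ for $j\notin U\cup\{j_0\}$. Thus $\dot y=(\dot\sigma/\sigma)y$. By homogeneity, the remaining equation reads $2\dot\sigma/\sigma=0$. So these solutions are nondegenerate, and they persist as real nondegenerate solutions for small real $\mu_j$.

By (a), system (3.6) has no solutions at infinity. Bézout's theorem then shows that it has no further solutions. $\square$

**Lemma 3.3.** *For each sufficiently large $T$, the solutions of all members of $\mathcal F_{n,m}$ near the system of Section 3.1 lie in a fixed bounded set.*

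**Proof.** We first claim that, for large $T$, the homogeneous system
$$
E(\xi)=\sum_j\mu_j\ell_j,\qquad(\ell_j\cdot\xi)\eta_j=0\quad(1\le j\le m),\qquad\xi\cdot\xi+\sum_j\mu_j=0,\tag{3.7}
$$
where $\mu_j=\eta_j(D\eta)_j$, has no complex solution $(\xi,\eta)$ with $\xi\ne0$.

Suppose that such solutions exist along a sequence $T\to\infty$. We may assume that the support $S$ of $\eta$ is fixed. The nonzero polynomial $\xi(s)$ vanishes at $0$ and at $T^j$ for $j\in S$. So $|S|<n$ and $\xi=\Theta_S\zeta$ for some $\zeta\in\mathbb C^r$. We may also assume that $|\zeta|=1$ and $\zeta\to\zeta^*$. Then $\xi\to(\zeta^*,0)$, and $\mu_j\to0$ by (3.4). Passing to the limit in $\Theta_S^{\top}E(\xi)=0$ shows that the quadratic part of $F^{(r)}$ vanishes at $\zeta^*$. The last equation of (3.7) gives $\zeta^*\cdot\zeta^*=0$. This contradicts (2.3) for $F^{(r)}$ and proves the claim.

Now fix such a $T$. Suppose that a sequence of systems tending to ours has solutions $(x^k,y^k)$ with
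$$
R_k:=|(x^k,y^k)|\to\infty,\qquad(x^k,y^k)/R_k\to(\xi,\eta)\ne0.
$$
Every solution of a system (3.1) satisfies the energy identity $x\cdot Ax+y\cdot Dy=f\cdot x+g\cdot y$. Dividing this identity and (3.1) by $R_k^2$, we see that $(\xi,\eta)$ solves (3.7). Hence $\xi=0$, $\eta\ne0$ and $\sum_j\mu_j\ell_j=0$.

Passing to a subsequence, let $(1,x^k)/|(1,x^k)|\to(\omega_0,\omega)\ne0$. Dividing the second equation of (3.1) by $R_k|(1,x^k)|$, we obtain in the limit
$$
(\omega_0+\ell_j\cdot\omega)\eta_j=0,\qquad1\le j\le m.
$$
The nonzero polynomial $\omega_0+\omega(s)$ has at most $n$ roots. So $\eta$, and hence $\mu$, has at most $n$ nonzero components. By linear independence, all $\mu_j$ vanish. Lemma 3.2(a) now gives $\eta=0$, a contradiction. $\square$

### 3.3 The sharp bound

We can now prove the main result of this section.

**Theorem 3.1.** *A problem P of type $(n,m)$ has at most $K_{n,m}$ nondegenerate solutions. For all $n\ge1$ and $m\ge0$, there is such a problem, with symmetric $a_0$ and with $f\neq0$, $g=0$ in (3.1), that has exactly $K_{n,m}$ solutions, all nondegenerate.*

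**Proof.** The case $m=0$ is contained in Section 2. For $m\ge1$, take $T$ large and let $(x,y)$ be a complex solution of (3.3). Put $S=\{j;\ h_j(x)=0\}$. Then $|S|\le n$, the vector $y$ is supported in $S$, and (3.5) and (3.6) hold with $\mu_j=y_j(Dy)_j$. Conversely, every solution of (3.5) and (3.6), with $y$ supported in $S$, solves (3.3). By Lemma 3.1(c), different sets $S$ give different solutions. Lemmas 3.1 and 3.2 therefore show that (3.3) has exactly
$$
\sum_{|S|\le n}2^{|S|}K_{n-|S|}=K_{n,m}
$$
complex solutions, and that all of them are real.

To prove nondegeneracy, let $(\dot x,\dot y)$ solve the linearized system
$$
F'(x)\dot x=\sum_j\dot\mu_j\ell_j,\qquad(\ell_j\cdot\dot x)y_j+h_j(x)\dot y_j=0\quad(1\le j\le m),
$$
where $\dot\mu_j=\dot y_j(Dy)_j+y_j(D\dot y)_j$. For $j\notin S$, we have $y_j=0$ and $h_j(x)\ne0$, so $\dot y_j=\dot\mu_j=0$. For $j\in S$, we have $y_j\ne0$ because $\mu_j\ne0$, so $\ell_j\cdot\dot x=0$. Thus $\dot x=\Theta_S\dot z$ for some $\dot z$. Applying $\Theta_S^{\top}$ to the first equation gives $(F^S)'(z)\dot z=0$, whence $\dot x=0$ by Lemma 3.1(a). Then $\dot\mu=0$ by linear independence, and $\dot y=0$ by Lemma 3.2(b).

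The upper bound now follows from Lemma 3.3 and Lemma 2.1, applied to $\mathcal F_{n,m}$. $\square$

**Remark 3.1.** For $n,m\ge1$, Pascal's rule gives $K_{n,m}=K_{n,m-1}+2K_{n-1,m-1}$, and $K_{n+m}$ obeys the same recurrence. Their difference $K_{n+m}-K_{n,m}$ is $0$ for $m=0$ and $K_m-1$ for $n=0$. By induction,
$$
K_{n,m}=K_{n+m}\quad\text{if }m\le n+1,\qquad K_{n,m}<K_{n+m}\quad\text{if }m\ge n+2.
$$
The discretization tested in [6] falls in the second case, since its magnetic space contains the whole velocity space, so that $m\ge n+\dim Q$. For fixed $n$, the number $K_{n,m}$ is a polynomial of degree $n$ in $m$. Some values are listed in Table 1.

Table 1: The maximal number $K_{n,m}$ of nondegenerate solutions.

| $n\backslash m$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 3 | 5 | 7 | 9 | 11 | 13 |
| 2 | 3 | 5 | 11 | 21 | 35 | 53 | 75 |
| 3 | 5 | 11 | 21 | 43 | 85 | 155 | 261 |
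| 4 | 11 | 21 | 43 | 85 | 171 | 341 | 651 |

## 4 Some applications

The upper bounds above apply directly to the three discrete problems of [6]: the finite element method for the MHD equations, the variational multiscale method, and the nonlinear step of the defect-correction method. In this section, we show that the bounds remain sharp in two smaller classes of problems. We then draw a consequence for the Arrow-Hurwicz iteration.

### 4.1 Problems near the uniqueness threshold

Our examples use large loads, so one might expect a better bound when $\Lambda$ is close to $1$. A dilation in stereographic coordinates shows that there is none.

**Theorem 4.1.** *Let $n\ge1$, $m\ge0$ and $\varepsilon>0$. There is a problem P of type $(n,m)$, with $a_0=(\cdot,\cdot)_V$ and $\Lambda<1+\varepsilon$, that has exactly $K_{n,m}$ solutions, all nondegenerate.*

**Proof.** Put $d=n+m$ and $\mathcal R(x,y)=(x,-y)$. The quadratic parts of the systems (3.1) are exactly the conservative maps that commute with $\mathcal R$. Indeed, a quadratic map commuting with $\mathcal R$ has the form $(E(x)+E^{\circ}(y),-C(x)y)$, and it is conservative if and only if $E$ is conservative and $E^{\circ}=C^*$.

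Take the example in Theorem 3.1. After separate changes of basis in $X$ and $Y$ and a scaling, it reads
$$
u+\mathcal E(u)=e_1,\qquad u=(u_1,u')\in\mathbb R\times\mathbb R^{d-1},\tag{4.1}
$$
where $e_1\in X$, and $\mathcal E=(\mathcal E_1,\mathcal E_\perp)$ is conservative and commutes with $\mathcal R$.

Every solution of (4.1) is nonzero and satisfies $|u|^2=u_1$, so $u_1>0$. In this half-space we use the coordinates $u=u_1(1,z)$, and we replace the first equation of (4.1) by the product of (4.1) with $u$. After division by $u_1$, the equations become
$$
u_1(1+|z|^2)=1,\qquad z+u_1\mathcal E_\perp(1,z)=0.
$$
These operations preserve nondegeneracy. Hence the solutions of (4.1) correspond bijectively, with nondegeneracy preserved, to the real solutions of
$$
(1+|z|^2)z+G(z)=0,\qquad G(z):=\mathcal E_\perp(1,z).\tag{4.2}
$$

The map $G$ is a real member of $\mathcal F_{d-1}$. Conversely, every real member $G(z)=G_0+G_1z+G_2(z)$ of $\mathcal F_{d-1}$ arises in this way from the conservative map
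$$
\mathcal E_G(u)=\big(-u_1G_0\cdot u'-u'\cdot G_1u',\ \ u_1^2G_0+u_1G_1u'+G_2(u')\big).
$$
If $G$ commutes with the restriction of $\mathcal R$ to $\mathbb R^{d-1}$, then $\mathcal E_G$ commutes with $\mathcal R$.

For $\delta>0$, replace $z$ by $z/\delta$ in (4.2) and multiply by $\delta^3$. The result is (4.2) with $G$ replaced by
$$
G^\delta(z)=-z+\delta^2z+\delta^3G(z/\delta).
$$
So $u+\mathcal E_{G^\delta}(u)=e_1$ is again of type $(n,m)$ and has exactly $K_{n,m}$ solutions, all nondegenerate.

As $\delta\to0$, the coefficients of $G^\delta$ tend to those of $-z$. Hence $\mathcal E_{G^\delta}$ tends to $\mathcal E^0(u)=(|u'|^2,-u_1u')$, a vector version of the nonlinearity in Burgers' two-mode model [4]. This map is generated by
$$
N^0(u;v,w)=u'\cdot(w_1v'-v_1w').
$$
The form $N^0$ has the structure (1.5), with $c_1(y;y',x)=-x_1\,y\cdot y'$. Its norm is at most $1$, because $|w_1||v'|+|v_1||w'|\le|v||w|$. By (2.2) and the definition of $C$, the difference $\mathcal E_{G^\delta}-\mathcal E^0$ is generated by a form with the structure (1.5) whose norm is $O(\delta)$. Since $\alpha_0=|e_1|=1$, we obtain $\Lambda\le1+O(\delta)$. $\square$

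**Remark 4.1.** The restriction to nondegenerate solutions is needed in Theorems 2.2 and 3.1. For $d\ge3$ and $\lambda>1$, the equation $u+\mathcal E^0(u)=\lambda e_1$ has the continuum of solutions $u_1=1$, $|u'|^2=\lambda-1$.

### 4.2 The steady incompressible Navier-Stokes and MHD equations

Next, we show that the particular forms (1.4) impose no further restriction if the Galerkin spaces may be chosen freely. The argument is an elementary Galerkin counterpart of Tao's embedding of conservative quadratic systems into Euler flows on manifolds [15].

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain, and let $R_e,R_m,S_c>0$, $n\ge1$ and $m\ge0$. There are spaces $X$ and $Y$ of divergence-free fields in $C_0^\infty(\Omega)^d$, of dimensions $n$ and $m$, and smooth forces, for which the Galerkin equations defined by (1.3)–(1.5) on $X\times Y$ have exactly $K_{n,m}$ solutions, all nondegenerate. For $m=0$, this gives a Galerkin approximation of the Navier-Stokes equations with exactly $K_n$ solutions.*

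**Proof.** Let $\mathcal V$ be the space of smooth, compactly supported, divergence-free fields on $\mathbb R^d$. On this space,
$$
b_1(u;v,w)=((u\cdot\nabla)v,w),\qquad c_1(B;\Psi,v)=S_c\big(b_1(B;\Psi,v)-b_1(v;\Psi,B)\big).
$$
A pair of linear maps $U:\mathbb R^n\to\mathcal V$ and $W:\mathbb R^m\to\mathcal V$ pulls the forms (1.4) back to a quadruple $(A,D,E,C)$, with $A$ and $D$ positive semidefinite. We call such a quadruple *realizable*. Sums of realizable quadruples are realizable, since two pairs can be translated to have disjoint supports and then added.

Choose $\phi\in\mathcal V$ with $\int\phi_1^2\ne\int\phi_2^2$, for instance from a stream function stretched in one direction. By cutting off a stream function, choose $\psi\in\mathcal V$ that equals $c(s_1e_1-s_2e_2)$ near the support of $\phi$, where $s$ is the space variable. Then $b_1(\phi;\phi,\psi)=-c\int(\phi_1^2-\phi_2^2)$, and $(\psi\cdot\nabla)\psi=\frac{c^2}{2}\nabla(s_1^2+s_2^2)$ on the support of $\phi$. So for a suitable $c$,
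$$
b_1(\phi;\phi,\psi)=1,\qquad b_1(\psi;\psi,\phi)=0.\tag{4.3}
$$

We first realize $E$. For linear forms $\lambda_1,\lambda_2,\lambda_3$ on $\mathbb R^n$, write
$$
[\lambda_1,\lambda_2,\lambda_3](x,v)=\lambda_1(x)\big(\lambda_2(x)\lambda_3(v)-\lambda_3(x)\lambda_2(v)\big).
$$
By (4.3), the pair $Ux=\lambda_1(x)\phi+\lambda_3(x)\psi$, $W=0$ gives $C=0$ and $E(x)\cdot v=[\lambda_1,\lambda_1,\lambda_3](x,v)$. The finite sums of these expressions form a vector space. By polarization, this space contains
$$
[\lambda_1,\lambda_2,\lambda_3]+[\lambda_2,\lambda_1,\lambda_3]=[\lambda_1,\lambda_2,\lambda_3]-[\lambda_2,\lambda_3,\lambda_1].
$$
The three cyclic shifts of $[\lambda_1,\lambda_2,\lambda_3]$ are thus congruent modulo this space. Their sum is zero, so each of them belongs to it. In view of (2.2), we obtain every real conservative $E$.

Next, let $\lambda_1$ be a linear form on $\mathbb R^n$, and let $\lambda_2,\lambda_3$ be linear forms on $\mathbb R^m$. By (4.3), the pair $Ux=\lambda_1(x)\phi$, $Wy=\lambda_2(y)\phi+\lambda_3(y)\psi$ gives $E=0$ and
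$$
y'\cdot C(x)y=S_c\,\lambda_1(x)\lambda_2(y')\lambda_3(y).
$$
Sums of these give every real $C$. Finally, the pairs $(\lambda_1\phi,0)$ and $(0,\lambda_2\phi)$ have $E=0$ and $C=0$, and they add an arbitrary positive semidefinite matrix of rank one to $A$ or $D$.

Now let $(A,D,E,C)$ be the example in Theorem 3.1. Since $A$ and $D$ are symmetric positive definite, the above shows that $(\kappa A,\kappa D,E,C)$ is realizable for large $\kappa$. Fix $s^0\in\Omega$, and replace each field $u(s)$ by $\kappa\delta^{-1}u((s-s^0)/\delta)$. For small $\delta$ the supports lie in $\Omega$, and the quadruple becomes $\kappa^3\delta^{d-4}(A,D,E,C)$. The maps $U$ and $W$ are injective because $A$ and $D$ are definite. We take their ranges as $X$ and $Y$. The required loads are represented, in the $L^2$ inner product, by elements of these spaces. $\square$

### 4.3 The generalized Arrow-Hurwicz method

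For parameters $\rho,\alpha>0$, one step of Algorithm 1 in [6] is the map $\mathcal T:(u,p)\mapsto(u^+,p^+)$ defined by
$$
\begin{cases}
\rho^{-1}a_0(u^+-u,v)+a_0(u,v)+N(u;u^+,v)=b(v,p)+\langle f,v\rangle&\forall v\in V,\\
\alpha(p^+-p,q)_Q+\rho\, b(u^+,q)=0&\forall q\in Q.
\end{cases}\tag{4.4}
$$
By (1.2), this map is well defined and smooth for all data. Its fixed points are the solutions of problem P. We call a solution *attracting* if the spectral radius of $\mathcal T'$ at it is less than $1$.

**Theorem 4.3.** *Let problem P be of type $(n,m)$.*

(a) *If it has exactly $K$ solutions, all nondegenerate, then $K$ is odd. At $(K-1)/2$ or more of them, $\mathcal T'$ has a real eigenvalue greater than $1$ for all $\rho,\alpha>0$.*

(b) *For any $f$, at most $(K_{n,m}+1)/2$ solutions can be attracting, even if $\rho$ and $\alpha$ are chosen separately for each solution.*

**Proof.** Use orthonormal bases of $Q$ and of $V=V_{\ker}\oplus V_{\ker}^\perp$. By the inf-sup condition, the matrix of $b$ is $\mathsf B=(0,\mathsf B_1)$, with $\mathsf B_1$ square and invertible. At a solution $u$, let $\mathsf M$ be the matrix of $\rho^{-1}a_0(\cdot,\cdot)+N(u;\cdot,\cdot)$. Let $\mathsf J$ be the matrix of
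$$
(w,v)\mapsto a_0(w,v)+N(u;w,v)+N(w;u,v).
$$
The block $\mathsf J_0$ of $\mathsf J$ on $V_{\ker}$ is the Jacobian of (1.3). Linearizing (4.4) gives
$$
\begin{pmatrix}\mathsf M&0\\ \mathsf B&\alpha\rho^{-1}I\end{pmatrix}(I-\mathcal T')=\begin{pmatrix}\mathsf J&-\mathsf B^{\top}\\ \mathsf B&0\end{pmatrix}.
$$
The first factor has positive determinant because $\mathsf M$ is coercive. By block elimination, the right side has determinant $(\det\mathsf B_1)^2\det\mathsf J_0$. So $\det(I-\mathcal T')$ has the sign of $\det\mathsf J_0$. If this sign is negative, then $\det(\lambda I-\mathcal T')$ has a real root $\lambda>1$. If the solution is attracting, the sign is positive.

The map $F$ representing (1.3) satisfies $x\cdot F(x)>0$ for large real $x$. Its Brouwer degree on large balls is therefore $1$. In case (a), it follows that exactly $(K+1)/2$ solutions have $\det\mathsf J_0>0$ and exactly $(K-1)/2$ have $\det\mathsf J_0<0$. This proves (a).

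For (b), any finite set of solutions with $\det\mathsf J_0>0$ persists under a small change of $f$. By Sard's theorem, we can choose this change so that all solutions become nondegenerate. The preceding count and Theorem 3.1 then give the bound. $\square$

## 5 Conclusions

We have determined the maximal number of nondegenerate solutions to problem P in finite dimensions. It is $K_n$ when $\dim V_{\ker}=n$, and $K_{n,m}$ for problems of MHD type. In each case, one system whose solutions are all real gives both the upper bound and its sharpness. The bounds cannot be lowered by assuming $\Lambda<1+\varepsilon$, or by restricting attention to Galerkin approximations of the physical equations.

Two questions remain open. The spaces in Theorem 4.2 are specially constructed, and we do not know whether a standard pair such as the Taylor-Hood element attains the bounds in two or three space dimensions. We also do not know whether the bound on attracting solutions in Theorem 4.3(b) is sharp in general.
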